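# A Short Convergence Proof for the Gradient Method with Inner-Penalty and Momentum for Pi-Sigma Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Mohamed et al. stated a weak and strong convergence theorem for pi-sigma networks trained with an inner-penalty and adaptive momentum. We prove it from one elementary lemma, without their restrictions on the learning parameters. The increments of the squared gradient norm form an absolutely convergent series, so this norm has a limit, and the limit can only be zero. The proof needs no monotonicity of the error, no lemma on oscillating sequences and no extra smoothness. Short proofs of the companion results on boundedness and monotonicity are included.**

***Index Terms*— Convergence, pi-sigma neural network, gradient method, inner-penalty, momentum, bounded variation**

## I. INTRODUCTION

A pi-sigma network, introduced by Shin and Ghosh [1], multiplies several linear functions of its input and applies an activation function to the product. An inner-penalty discourages large values of these linear functions, and a momentum term reuses the previous weight increment. Online training with adaptive momentum was analysed in [2], and with an inner-penalty in [3]. For pi-sigma networks, the main theorem of Mohamed et al. [4, Theorem 3] says that the error gradient tends to zero, and that the weights converge when there are finitely many stationary points. Their argument passes through monotonicity, boundedness and seven lemmas, three of which are referred to other sources for proof.

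A standard descent estimate gives $\sum_n\eta_n\|G_n\|^2<\infty$, where $\eta_n$ is the learning rate and $G_n$ is the gradient at the start of cycle $n$. By itself this yields only $\liminf\|G_n\|=0$, and the difficulty is to exclude oscillation. The usual method supposes that $\|G_n\|$ crosses some interval infinitely often and estimates the cost of each crossing. This is done directly by Bertsekas and Tsitsiklis [5] and by Li and Milzarek [6]. Elsewhere the step is isolated as a lemma on slowly varying sequences, as in [4], [7] and Orabona's streamlined proof [8]. Recent results on reshuffling cover constant momentum [9] and inexact proximal steps [10], the latter through an auxiliary lemma on subsequences.

The closest earlier argument is Bottou's [11]; see also [12, Corollary 4.12]. It first shows that the squared gradient norm converges and then identifies the limit, and we borrow this plan. However, that argument uses a second-order expansion of the squared gradient norm. It assumes three derivatives of the error in [11], and a Lipschitz derivative of the squared gradient norm in [12]. The hypotheses of [4] supply neither, and [6] removes the extra assumption by returning to crossings.

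Our simplification is to use the identity

$$\|b\|^2-\|a\|^2=2a\cdot(b-a)+\|b-a\|^2$$

in place of that expansion. Bottou's plan then works with a Lipschitz gradient alone, and this one line replaces the whole crossing argument.

Section II describes the algorithm, and Section III states the results. Section IV proves them without appeal to any of the cited works. Section V concludes. Throughout, $\|\cdot\|$ is the Euclidean norm.

## II. GRADIENT ALGORITHM WITH INNER-PENALTY AND MOMENTUM

Let $(\xi^j,o^j)\in\mathbb R^p\times\mathbb R$, $1\le j\le J$, be the training examples. With weights $W=(w_1,\dots,w_N)\in\mathbb R^{Np}$ and activation function $g$, the network maps $\xi$ to $g(\prod_i(w_i\cdot\xi))$. Put $g_j(t)=\frac12(o^j-g(t))^2$ and fix $\lambda>0$. The penalized error is $E=\sum_{j=1}^Je_j\ge0$, where

$$e_j(W)=g_j\Big(\prod_{i=1}^N(w_i\cdot\xi^j)\Big)+\frac\lambda2\sum_{i=1}^N(w_i\cdot\xi^j)^2. \tag{1}$$

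Differentiation gives

$$\nabla_{w_i}e_j(W)=\Big[g_j'\Big(\prod_{l}(w_l\cdot\xi^j)\Big)\prod_{l\ne i}(w_l\cdot\xi^j)+\lambda\,(w_i\cdot\xi^j)\Big]\xi^j. \tag{2}$$

Training runs in cycles $n=0,1,\dots$ of $J$ steps each. Step $j$ of cycle $n$ uses the gradient of a function $F_{n,j}$. The formulas of [4] admit two readings, and we treat both at once:

- *Batch* (equation (4) there): $F_{n,j}=E$. Put $\kappa=J$.
- *Online* (equation (7) there): $F_{n,j}=e_{\pi_n(j)}$, with $\pi_n$ an arbitrary permutation of $\{1,\dots,J\}$. Put $\kappa=1$.

In either case

$$\sum_{j=1}^JF_{n,j}=\kappa E. \tag{3}$$

The initial weights $W^0$ and initial increment $\Delta W^0$ are arbitrary. For $k=nJ+j$ with $1\le j\le J$, the update is

$$\Delta W^k=W^k-W^{k-1}=-\eta_n\nabla F_{n,j}(W^{k-1})+m^k. \tag{4}$$

The momentum $m^k$ has blocks $\alpha_i^{n,j}\Delta w_i^{k-1}$, where

$$\alpha_i^{n,j}=\frac{\eta_n^2\,\|\nabla_{w_i}F_{n,j}(W^{nJ})\|}{\|\Delta w_i^{k-1}\|},$$

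and $\alpha_i^{n,j}=0$ if the denominator vanishes. We use this rule only through its consequence

$$\|m^k\|\le\eta_n^2\,\|\nabla F_{n,j}(W^{nJ})\|. \tag{5}$$

Finally, $\eta_0\in(0,1]$ and $\beta>0$ are given, and $1/\eta_{n+1}=1/\eta_n+\beta$. Hence

$$\eta_n=\frac{\eta_0}{1+n\beta\eta_0},\qquad \sum_n\eta_n=\infty,\qquad\sum_n\eta_n^2<\infty. \tag{6}$$

## III. MAIN RESULTS

Assumptions and theorems are numbered as in [4].

**(A1)** $|g_j(t)|$, $|g_j'(t)|$ and $|g_j''(t)|$ are at most $C$ for all $t$ and $j$.

**(A2)** $\|\xi^j\|\le C$ and $|w_i^k\cdot\xi^j|\le C$ for all $i,j,k$.

**(A3)** $\beta>\max\{1,\tilde\beta\}$, $\ \eta_0\le\min\{1,1/\tilde\beta-1/\beta\}$, and

$$\|\nabla E(W^0)\|^2\ge\gamma\eta_0\sum_{j=1}^J\|\nabla F_{0,j}(W^0)\|^2 .$$

**(A4)** The iterates lie in a closed bounded set $\Omega$ for which $\Omega_0=\{W\in\Omega:\nabla E(W)=0\}$ is finite.

The displayed inequality in (A3) is the starting condition (61) of [4]. As there, $\gamma$ and $\tilde\beta$ are constants produced by the proof, and our values need not equal theirs. They matter only for Theorem 1.

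**Theorem 1 (monotonicity).** There are $\gamma,\tilde\beta>0$, depending only on $C,N,J,\lambda$, such that (A1)–(A3) imply $E(W^{(n+1)J})\le E(W^{nJ})$ for all $n\ge0$.

**Theorem 2 (boundedness).** Under (A1) and (A2), the sequence $\{W^k\}$ is bounded.

**Theorem 3 (main theorem).** Let $\{W^k\}$ be generated by (4), with any initial values, any permutations, any $\eta_0\in(0,1]$ and any $\beta>0$. Under (A1) and (A2),

$$\lim_{k\to\infty}\|\nabla E(W^k)\|=0.$$

If (A4) holds as well, then $W^k$ converges to a point $W^*\in\Omega_0$.

Theorem 3 contains the main theorem of [4], which additionally assumes (A3). Theorem 1 is printed in [4] without (A3), although its proof there uses (A3). Remark 1 shows that it fails under (A1) and (A2) alone.

## IV. PROOFS

Write

$$E_n=E(W^{nJ}),\quad G_n=\nabla E(W^{nJ}),\quad u_n=\|G_n\|^2,\quad d_n=W^{(n+1)J}-W^{nJ}.$$

The symbol $O(t)$ stands for a scalar or vector whose norm is at most a constant times $t$. The constant depends only on $C,N,J,\lambda$.

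The complete proof of the main theorem consists of the following lemma and the two paragraphs headed "Proof of Theorem 3". It does not use Theorems 1 and 2.

**Lemma 1.** Assume (A1) and (A2). The gradients $\nabla E$ and $\nabla F_{n,j}$ are bounded and Lipschitz on a convex set $D$ containing all the iterates, and for $n\ge0$ and $1\le j\le J$,

$$\Delta W^{nJ+j}=O(\eta_n), \tag{7}$$

$$E_{n+1}-E_n=-\kappa\eta_nu_n+O(\eta_n^2), \tag{8}$$

$$u_{n+1}-u_n=O(\eta_nu_n+\eta_n^2). \tag{9}$$

**Proof.** Take $D=\{W:|w_i\cdot\xi^j|\le C\text{ for all }i,j\}$. The functions $w_i\cdot\xi^j$ on $D$ and $g_j'$ on $\mathbb R$ are bounded and Lipschitz. Sums, products and compositions preserve this property, so (2) gives the first assertion.

Now (5) gives $m^{nJ+j}=O(\eta_n^2)$, and (4) gives (7). Thus every iterate of cycle $n$ is within $O(\eta_n)$ of $W^{nJ}$, and evaluating the gradient in (4) at $W^{nJ}$ changes the step by $O(\eta_n^2)$. Summing over the cycle and using (3), we obtain

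$$d_n=-\kappa\eta_nG_n+O(\eta_n^2). \tag{10}$$

Since $\nabla E$ is Lipschitz on the convex set $D$, the mean value theorem gives

$$E_{n+1}-E_n=G_n\cdot d_n+O(\|d_n\|^2), \tag{11}$$

and expanding a square gives

$$u_{n+1}-u_n=2G_n\cdot(G_{n+1}-G_n)+\|G_{n+1}-G_n\|^2=O\big(\|G_n\|\,\|d_n\|+\|d_n\|^2\big). \tag{12}$$

Substitute (10) into (11) and (12). As $G_n=O(1)$, the results are (8) and (9). ∎

**Proof of Theorem 1.** We propagate the same inequality as [4, Lemma 6]. Let

$$s_n=\Big(\sum_{j=1}^J\|\nabla F_{n,j}(W^{nJ})\|^2\Big)^{1/2}.$$

The sum does not depend on the order of the examples, so $s_n$ is the value at $W^{nJ}$ of a fixed Lipschitz function on $D$. Also $G_n=O(s_n)$ by (3). We claim that

$$\Delta W^{nJ+j}=-\eta_n\nabla F_{n,j}(W^{nJ})+O(\eta_n^2s_n),\qquad 1\le j\le J.$$

If this holds for the earlier steps of the cycle, then $W^{nJ+j-1}-W^{nJ}=O(\eta_ns_n)$. The claim for step $j$ then follows from (4), (5) and the Lipschitz property. This induction has only $J$ steps, so the constants are uniform in $n$.

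Summing gives $d_n=-\kappa\eta_nG_n+O(\eta_n^2s_n)=O(\eta_ns_n)$. By (11), (12), $\kappa\ge1$ and $s_{n+1}-s_n=O(\|d_n\|)$, there is a constant $\gamma>0$ with

$$\begin{aligned}E_{n+1}-E_n&\le-\eta_n(u_n-\gamma\eta_ns_n^2),\\ u_{n+1}&\ge(1-\gamma\eta_n)u_n-\gamma\eta_n^2s_n^2,\\ s_{n+1}^2&\le(1+\gamma\eta_n)s_n^2.\end{aligned} \tag{13}$$

Put $\tilde\beta=2\gamma+1$. By the first line of (13), it suffices to show that $u_n\ge\gamma\eta_ns_n^2$ for every $n$. For $n=0$ this is part of (A3). Suppose it holds for $n$. Since $\eta_n<1/\tilde\beta$, the other two lines give

$$u_{n+1}\ge\big(1-(\gamma+1)\eta_n\big)u_n\ge\frac{1-(\gamma+1)\eta_n}{1+\gamma\eta_n}\,\gamma\eta_ns_{n+1}^2\ge(1-\tilde\beta\eta_n)\,\gamma\eta_ns_{n+1}^2 .$$

The condition $\eta_n\le1/\tilde\beta-1/\beta$ is equivalent to $(1-\tilde\beta\eta_n)(1+\beta\eta_n)\ge1$, that is, to $(1-\tilde\beta\eta_n)\eta_n\ge\eta_{n+1}$. This completes the induction. ∎

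**Proof of Theorem 2.** Let $Q$ be the orthogonal projection of $\mathbb R^p$ onto $\{\xi^1,\dots,\xi^J\}^\perp$. By (2), only the momentum changes $Qw_i^k$. Since $\sum_k\|m^k\|=O(\sum_n\eta_n^2)$ is finite, $Qw_i^k$ is bounded. Together with (A2), this bounds $w_i^k$ in the norm $w\mapsto\|Qw\|+\max_j|w\cdot\xi^j|$, and all norms on $\mathbb R^p$ are equivalent. ∎

**Proof of Theorem 3.** Sum (8) over $n$. Since $E\ge0$ and $\sum\eta_n^2<\infty$, we get $\sum\eta_nu_n<\infty$. Then (9) gives $\sum|u_{n+1}-u_n|<\infty$, so $u_n$ converges. Its limit is zero, because $\sum\eta_nu_n<\infty$ while $\sum\eta_n=\infty$. By (7) and the Lipschitz property,

$$\nabla E(W^{nJ+j})=G_n+O(\eta_n)\to0,\qquad1\le j\le J,$$

which is the first assertion.

Now assume (A4). The iterates lie in the compact set $\Omega$, and by the first assertion all their cluster points lie in $\Omega_0$. So $\Omega_0$ is nonempty, and if $Z^k$ is a point of $\Omega_0$ nearest to $W^k$, then $W^k-Z^k\to0$. Together with (7), this gives $Z^k-Z^{k-1}\to0$. Since $\Omega_0$ is finite, $Z^k$ is eventually equal to a single point $W^*$, and $W^k\to W^*$. ∎

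The last paragraph is the classical argument associated with Ostrowski [13]. Treating a cycle as one perturbed gradient step, as in (10), is also standard; see [5].

**Remark 1.** Assumptions (A1) and (A2) alone do not give monotonicity. Take $N=p=J=1$, $\xi^1=-1$, $g\equiv o^1$, $\lambda=3$, $\eta_0=\beta=1$, $W^0=1$ and $\Delta W^0=0$. Then $E(W)=\frac32|W|^2$ and $W^1=-2$, so the first cycle multiplies the error by four. Assumption (A1) is trivial here. Assumption (A2) holds because, for $n\ge2$,

$$|W^{n+1}|\le(1-3\eta_n+3\eta_n^2)\,|W^n|\le|W^n|.$$

## V. CONCLUSION

The convergence theorem of [4] follows from two estimates. Estimate (8) makes $\sum\eta_nu_n$ finite, and estimate (9) bounds the total variation of $u_n$ by a multiple of that series plus a finite remainder. Proofs by crossings also need estimates like (7) and (8), so the saving over them is that the single line (12) rules out oscillation. The proof covers the batch and online forms of the algorithm and every ordering of the examples, without (A3). It applies unchanged to any learning rates in $(0,1]$ with $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$, and to any momentum of size $O(\eta_n^2)$.
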